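# Worst-case locations of noise eigenvalues of sample correlation matrices under serial dependence – application to the broken-stick rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ series of length $T$, with $N/T\to c>0$, in which $r$ factors explain the same fraction $\rho$ of every variance. Akama and Tian (2024) proved that the broken-stick rule recovers $r$ for i.i.d. noise with four moments. We determine how much serial correlation the rule tolerates, when the noise series are mutually independent and the factor strengths grow faster than $\log N$. Suppose that the noise autocorrelation at lag $h$ is asymptotic to $a/h$, and put $\beta=2ac$. The rule is consistent in probability (1) for all linear processes with four moments if $\beta(1-\rho)<1$, (2) for all noises whose sample variances tend uniformly to one if $\beta(e^{1-\rho}-1)<1$, and (3) for all noises of finite variance if $\beta(1-\rho)<\rho$. If any of these inequalities is strictly reversed, some noise of the corresponding class makes the rule retain a positive fraction of all $N$ components. In (2), the law of this noise depends on $T$. For class (2) and any temporal covariance matrix of norm $O(\log T)$, we also find the worst-case location of the largest noise eigenvalue up to $o(\log N)$. This follows from a matrix Chernoff bound for rank-one summands that is sharp on this scale for every mean matrix of norm $O(\log N)$.

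## 1 Introduction

In principal component analysis, the number of components to keep is often read from the eigenvalues of a sample correlation matrix $C$. When the dimension $N$ is comparable to the sample size $T$, noise alone spreads these eigenvalues. A retention rule is therefore reliable only if we know how large a noise eigenvalue can be.

For i.i.d. entries with four moments and $N/T\to c$, the largest eigenvalue of $C$ tends to $(1+\sqrt c)^2$ (Jiang, 2004). El Karoui (2009) and Heiny (2022) compared $C$ with a sample covariance matrix when the variables are correlated. Akama and Tian (2024) made this comparison for factor models with unbounded population spectrum. Without the fourth moment, Li et al. (2026) found outliers caused by collisions of large entries. In all these works the $T$ observations are independent.

Serial dependence can produce large eigenvalues without any factor. For long-memory linear models, Merlevède et al. (2019) showed that the largest sample eigenvalue follows that of the autocovariance matrix. Onatski and Wang (2021) described the spurious factors created by unit roots. Ammon et al. (2026) estimate the number of long-memory factors in a setting where the noise eigenvalues stay bounded.

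The *broken-stick rule* (Frontier, 1976; Jackson, 1993) keeps components as long as the $k$th eigenvalue of $C$ exceeds $1/k+\dots+1/N$. Akama and Tian proved its consistency for a *constant length factor loading model* (CLFM) with i.i.d. noise, and applied it to time series. We ask how far independence in time can be relaxed. The answer depends on noise eigenvalues of order $\log N$, including their leading constant.

At this order the covariance of the noise no longer determines the constant, and general concentration inequalities do not identify its worst value. The matrix Chernoff inequality (Tropp, 2012) and its intrinsic-dimension form (Tropp, 2015) can lose a constant factor. The universality bounds of Brailovskaya and van Handel (2024) have an error of order $\log N$ here.

Our basic result is Theorem 2.3. Let $y_i$ be independent vectors of length at most one, and let $\sum_i\mathbb E y_iy_i^\top$ be prescribed, with norm $O(\log N)$. Then the largest eigenvalue of $\sum_iy_iy_i^\top$ is maximized, up to $o(\log N)$, by drawing the $y_i$ from the eigenvectors of the prescribed matrix. Such balls-in-bins examples are the standard way to show that matrix concentration needs a logarithm (Tropp, 2015, Chapter 5). We prove that they are extremal, whatever the shape of the spectrum. The reduction to nearly independent blocks of rapidly growing size is inspired by Latała et al. (2018), who treated matrices with independent entries. Here no coordinate blocks are given, and we build subspaces from the laws of the $y_i$.

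Theorem 2.4 applies this bound to a CLFM. Theorem 2.5 gives three sharp thresholds for autocorrelations of order $1/h$. Below a threshold, the rule finds the number of factors for every noise of the class. Above it, some noise of the class makes the rule retain a number of components proportional to $N$. The first threshold is the one that the result of Merlevède et al. suggests, and the other two are strictly smaller. Theorem 2.6 shows that our bound is also attained by certain strictly stationary $\pm1$ noises.

Section 2 states the models and the theorems. Section 3 evaluates the thresholds numerically, and Section 4 concludes. The proofs are in Appendix A, and auxiliary results are in Appendix B.

## 2 Models and theoretical results

Throughout, $N,T\to\infty$ with $N/T\to c\in(0,\infty)$. We write $\lambda_k$ and $s_k$ for the $k$th largest eigenvalue and singular value, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. "W.h.p." means with probability tending to one.

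**Definition 2.1 (CLFM with serially correlated noise).** Fix $K\ge1$ and $\rho\in[0,1)$, and put $u=1-\rho$. The data matrix is
$$X=\mu\mathbf 1^\top+LF+\sqrt u\,\Psi\in\mathbb R^{N\times T},$$
where

1. $\mu\in\mathbb R^N$ and $L\in\mathbb R^{N\times K}$ are deterministic, and every row of $L$ has squared length $\rho$;
2. the entries of $F\in\mathbb R^{K\times T}$ are independent copies of a fixed variable with mean zero and variance one;
3. the noise $\Psi$ is independent of $F$, and its rows $\psi_1^\top,\dots,\psi_N^\top$ are independent and centered, with a common covariance matrix $\Theta\in\mathbb R^{T\times T}$ of unit diagonal.

The law of $\psi_i$ may depend on $i$ and $N$. If the entries of $\Psi$ are i.i.d., this is the CLFM of Akama and Tian, scaled to unit variance.

Fix $P=I_T$ (known mean) or $P=I_T-T^{-1}\mathbf 1\mathbf 1^\top$ (estimated mean). All results hold for either choice. Put
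$$S=\frac1T(X-\mu\mathbf 1^\top)P(X-\mu\mathbf 1^\top)^\top,\qquad D=\operatorname{diag}(S),\qquad C=D^{-1/2}SD^{-1/2}.$$
In every case treated below, $D$ is invertible w.h.p. The broken-stick rule is
$$\operatorname{BS}(C)=\min\{k:\lambda_k(C)\le b_k\}-1,\qquad b_k=\sum_{n=k}^N\frac1n .$$
We use the following assumptions.

**A1** The rank of $L$ is a fixed number $r$. If $r\ge1$, then $\lambda_r(L^\top L)/\log N\to\infty$.

**A2** $\|\Theta\|=O(\log T)$.

The rule is *consistent* if $\operatorname{BS}(C)=r$ w.h.p. It *breaks down* if $\operatorname{BS}(C)\ge\delta N$ w.h.p. for some $\delta>0$.

**Definition 2.2.** Put $v_i=\|P\psi_i\|^2/T$. The noise is *balanced* if $\max_i|v_i-1|\to0$ in probability. It is *linear* if its rows are independent copies of a segment of one process $\sum_{j\in\mathbb Z}\phi_jz_{t-j}$, where $\sum_j\phi_j^2=1$ and the $z_j$ are i.i.d. with mean zero, variance one and finite fourth moment.

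For a balanced noise, $C$ and $S$ are asymptotically equispectral in probability (see the proof of Lemma A.2). This is the property on which the analysis of Akama and Tian rests.

For $m,\ell\ge0$, define
$$\Phi(m,\ell)=\inf_{s>0}\frac{\ell+m(e^s-1)}{s}.$$
This function is nondecreasing in each variable, concave, and homogeneous of degree one, with $\Phi(m,0)=m$. For $m>0$, it is the root $t\ge m$ of
$$I_m(t):=t\log(t/m)-t+m=\ell .$$
Since $I_m(m+x)\ge x^2/(2m+x)$ for $x\ge0$, we have $\Phi(m,\ell)\le m+\sqrt{2m\ell}+\ell$. Concavity then gives
$$\Phi(m,\ell+\ell')\le\Phi(m,\ell)+\sqrt{2m\ell'}+\ell'. \tag{1}$$
Taking $s$ large shows that $\Phi(m,\ell)=o(\log N)$ whenever $m=o(\log N)$ and $\ell=O(\log N)$. For $m_1\ge\dots\ge m_T\ge0$, put
$$\Phi_*=\max_{1\le k\le T}\Phi(m_k,\log k). \tag{2}$$

**Theorem 2.3.** *Let $y_1,\dots,y_N\in\mathbb R^T$ be independent with $\|y_i\|\le1$. Put $W=\sum_iy_iy_i^\top$, $M=\mathbb EW$ and $m_k=\lambda_k(M)$. Assume $m_1=O(\log N)$.*

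1. *For every $\varepsilon>0$, $\lambda_1(W)\le\Phi_*+\varepsilon\log N$ w.h.p.*
2. *For every such $M$, there are i.i.d. vectors of length at most one with the same $M$ and $\lambda_1(W)=\Phi_*+o_{\mathbb P}(\log N)$.*

In (2), the $k$th eigenvalue is charged only $\log k$, and it has its own parameter $s$. The matrix Laplace transform method uses one $s$ for the whole spectrum and gives $\inf_s s^{-1}\log\operatorname{tr}\exp((e^s-1)M)$. For example, let $m_1=\log N$ and $m_k=c/2$ for $k\ge2$. That bound is then asymptotic to $(\log N)/\log2$, while $\Phi_*\sim\log N$.

**Theorem 2.4.** *Assume A1 and A2. Define $\Phi_*$ by (2) with $m_k=(N/T)\lambda_k(P\Theta P)$.*

1. *For every balanced noise and every $\varepsilon>0$, $\lambda_{r+1}(C)\le(1-\rho)\Phi_*+\varepsilon\log N$ w.h.p. The rule is consistent if $\limsup(1-\rho)\Phi_*/\log N<1$.*
2. *There is a balanced noise with i.i.d. rows of covariance $\Theta$ such that $\lambda_{r+1}(C)=(1-\rho)\Phi_*+o_{\mathbb P}(\log N)$. For this noise, $\operatorname{BS}(C)>r$ w.h.p. if $\liminf(1-\rho)\Phi_*/\log N>1$.*

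**Model example 1: Harmonic memory.** Consider the following assumption, which implies A2.

**A3** $\Theta=[\gamma(s-t)]_{s,t\le T}$ for a fixed autocorrelation function $\gamma$ with $h\gamma(h)\to a\in(0,\infty)$ as $h\to\infty$.

Every $a>0$ occurs, since $a/(a+|h|)$ is an autocorrelation function by Pólya's criterion. Under A3, linear noises are balanced (Lemma A.4).

**Theorem 2.5.** *Assume A1 and A3, and put $\beta=2ac$.*

1. *If $\beta(1-\rho)<1$, the rule is consistent for every linear noise. If $\beta(1-\rho)>1$, it breaks down for every linear noise.*
2. *If $\beta(e^{1-\rho}-1)<1$, the rule is consistent for every balanced noise. If $\beta(e^{1-\rho}-1)>1$, it breaks down for the noise of Theorem 2.4(2).*
3. *If $\beta(1-\rho)<\rho$, the rule is consistent for every noise. If $\beta(1-\rho)>\rho$, it breaks down for a noise whose rows are independent copies of a fixed mixture of two stationary Gaussian processes.*

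*For the consistency assertions, the limit in A3 may be replaced by $\limsup_{h\to\infty}h|\gamma(h)|\le a$.*

All noises in this theorem have the same autocorrelation function $\gamma$. The jump from $r$ to order $N$ occurs because $m_k\approx\beta\log(N/k)$ has the same shape as $b_k\approx\log(N/k)$. In part 2, the extremal noise replaces these exponential quantiles by Poisson counts with those means. The counts follow a geometric law, so the shape is kept and the slope changes from $\beta$ to $1/\log(1+1/\beta)$.

**Model example 2: Binary noise with a hidden period.** Suppose we know only that, for some $\beta>0$,
$$(N/T)\|\Theta\|\le(\beta+o(1))\log N. \tag{3}$$

**Theorem 2.6.** *Assume A1. If $(1-\rho)\Phi(\beta,1)<1$, the rule is consistent for every balanced noise satisfying (3). Conversely, for each $\nu\in(0,1)$ there is a balanced noise satisfying (3) such that*
$$\lambda_{r+1}(C)/\log N\to(1-\rho)\Phi(\beta,\nu)\quad\text{in probability}.$$
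*Its rows are i.i.d. segments of a strictly stationary $\pm1$ sequence, whose law depends on $N$. In particular, if $(1-\rho)\Phi(\beta,1)>1$, then $\operatorname{BS}(C)>r$ w.h.p. for such a noise.*

For $\rho=0$, the critical value is the root $\beta\approx0.1586$ of $\beta-\log\beta=2$.

## 3 Broken-stick rule at the sizes of real datasets

Table 1 lists the three critical values of $a$ in Theorem 2.5. For $c$ and $\rho$ we insert the values of $N/T$ and $\lambda_1(C)/N$ reported by Akama and Tian (2024). This only illustrates the formulas. We have not reanalyzed the data and do not claim that they satisfy A3.

| Source of parameters | $c$ | $\rho$ | Linear | Balanced | Arbitrary |
|---|---|---|---|---|---|
| Portfolios, 1998–2007 | 0.0398 | 0.658 | 36.7 | 30.8 | 24.2 |
| Portfolios, 2010–2019 | 0.0426 | 0.806 | 60.5 | 54.8 | 48.8 |
| Sequence alignment | 0.1687 | 0.0216 | 3.03 | 1.79 | 0.065 |

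*Table 1: Critical values of $a=\lim h\gamma(h)$ for the three classes of noise.*

The last threshold is $\rho$ times the first. Thus the law of the noise matters little when the factors explain most of the variance, and matters greatly when they explain little.

## 4 Conclusion

For a CLFM with mutually independent noise series, the consistency of the broken-stick rule extends to autocorrelations of order $1/h$, up to a sharp constant that depends on the class of noise. For balanced noise, the worst case is an occupancy problem on the eigenvectors of the temporal covariance matrix.

Our statements hold in probability, whereas those of Akama and Tian are almost sure, and A1 is slightly stronger than their condition on the factors. We have not treated equality in the thresholds. The example in Theorem 2.5(3) is not ergodic. The example in Theorem 2.5(2) depends on $T$ and is stationary only to second order. For balanced noises generated by a single strictly stationary process, the critical $\beta$ lies between $1/(e^{1-\rho}-1)$ and $1/(1-\rho)$. We do not know its value.

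## Appendix A Proofs of theorems

The letter $\kappa$ denotes constants that do not depend on $N$ and may change from line to line.

### A.1 Proof of Theorem 2.3

We need the following estimate, whose leading term has no logarithmic factor. Its proof combines decoupling with the matrix Khintchine inequality, a technique used for example by Tropp (2008).

**Lemma A.1 (Key).** *Let $p_i,q_i\in\mathbb R^T$ $(i\le N)$ be deterministic, with $\|p_i\|\le\eta$ and $\|q_i\|\le1$. Suppose that $\sum_ip_ip_i^\top$ and $\sum_iq_iq_i^\top$ have norm at most $w$. For independent random signs $\epsilon_i$,*
$$\mathbb E\Big\|\sum_i\epsilon_iq_ip_i^\top\Big\|^2\le w+\kappa\eta\,(w+w^{3/2})\log(N+T),$$
*where $\kappa$ is an absolute constant.*

*Proof.* Let $G$ be the Gram matrix of the $q_i$ with its diagonal replaced by zero. Then $\|G\|\le w$, and every column of $G$ has length at most $\sqrt w$. The squared norm to be estimated equals
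$$\Big\|\sum_i\|q_i\|^2p_ip_i^\top+\sum_{i\ne j}\epsilon_i\epsilon_jG_{ij}p_ip_j^\top\Big\|.$$
The first sum has norm at most $w$. By Proposition B.2(2), the expected norm of the second is at most
$$4\,\mathbb E\Big\|\sum_j\epsilon_j'g_jp_j^\top\Big\|,\qquad g_j=\sum_i\epsilon_iG_{ij}p_i,$$
where $\epsilon'$ is an independent copy of $\epsilon$. The matrix with columns $g_j$ has norm at most $w^{3/2}$. Hence
$$\Big\|\sum_j\|p_j\|^2g_jg_j^\top\Big\|\le\eta^2w^3,\qquad \Big\|\sum_j\|g_j\|^2p_jp_j^\top\Big\|\le w\max_j\|g_j\|^2 .$$
By Proposition B.2(1), applied conditionally on $\epsilon$,
$$\mathbb E\Big\|\sum_j\epsilon_j'g_jp_j^\top\Big\|\le\sqrt{2\log(2T)}\,\Big(\eta w^{3/2}+\sqrt w\,\mathbb E\max_j\|g_j\|\Big).$$
Since $\sum_iG_{ij}^2\|p_i\|^2\le\eta^2w$, the same proposition gives $\mathbb P(\|g_j\|\ge t)\le(T+1)e^{-t^2/(2\eta^2w)}$. Therefore $\mathbb E\max_j\|g_j\|\le\kappa\eta\sqrt{w\log(N+T)}$, and the lemma follows. ∎

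*Proof of Theorem 2.3(1).* By Proposition B.1, $\|W\|\le\kappa\log N$ w.h.p. and $\mathbb E\|W\|^2=O(\log^2N)$. Fix an integer $J\ge3$, and put
$$\delta=J^{-3},\qquad n=\lceil N^\delta\rceil,\qquad d_j=(3n)^j,\qquad \eta=(\log N)^{-2}.$$

*Step 1: a chain of subspaces.* We define deterministic subspaces $\{0\}=V_0\subset V_1\subset\cdots$ with $\dim V_j\le d_j$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, and let $\Pi_j^\perp=I-\Pi_j$. Given $V_j$, put
$$\Xi_j=\sum_i\mathbb E\big[y_iy_i^\top\,\mathbf 1\{\|\Pi_jy_i\|>\eta\}\big].$$
By Markov's inequality,
$$\operatorname{tr}\Xi_j\le\sum_i\mathbb P(\|\Pi_jy_i\|>\eta)\le\eta^{-2}\operatorname{tr}(\Pi_jM)\le\eta^{-2}m_1d_j .$$
Let $V_{j+1}$ be spanned by $V_j$, by $MV_j$, and by the leading $\min(nd_j,T)$ eigenvectors of each of $M$ and $\Xi_j$. Its dimension is at most $2d_j+2nd_j\le d_{j+1}$. For large $N$,
$$\Pi_{j+1}^\perp M\Pi_j=0,\qquad \|\Pi_{j+1}^\perp\Xi_j\Pi_{j+1}^\perp\|\le\frac{\operatorname{tr}\Xi_j}{nd_j}\le N^{-\delta/2}. \tag{4}$$
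Also $V_{j_*}=\mathbb R^T$ for $j_*=J^3+1$ and large $N$, so the chain has bounded length.

*Step 2: $W$ is nearly block tridiagonal.* We claim that
$$\mathbb E\|\Pi_{j+1}^\perp W\Pi_j\|=O(\sqrt{\log N}). \tag{5}$$
Put $p_i=\Pi_jy_i$ and $q_i=\Pi_{j+1}^\perp y_i$. The matrix in (5) is $\sum_iq_ip_i^\top$, which has mean zero by (4). By symmetrization, its expected norm is at most $2\mathbb E\|\sum_i\epsilon_iq_ip_i^\top\|$. Let $\mathcal I=\{i:\|p_i\|>\eta\}$.

The sum over $\mathcal I$ has norm at most $\|\sum_{i\in\mathcal I}q_iq_i^\top\|^{1/2}\|W\|^{1/2}$. Apply Proposition B.1 to the independent vectors $q_i\mathbf 1\{i\in\mathcal I\}$. By (4),
$$\mathbb E\Big\|\sum_{i\in\mathcal I}q_iq_i^\top\Big\|\le\Phi(N^{-\delta/2},\log T)=O(1),$$
as we see by taking $s=(\delta/2)\log N$. By the Cauchy–Schwarz inequality, this sum contributes $O(\sqrt{\log N})$.

For the sum over the complement of $\mathcal I$, condition on the $y_i$ and apply Lemma A.1 with $w=\|W\|$. By the choice of $\eta$, the expected squared norm is $O(\log N)$. This proves (5).

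*Step 3: windows of $J$ blocks.* For $0\le j<j_*$, let $W_j$ be the compression of $W$ to $V_{j+J}\cap V_j^\perp$, and put $k=\lceil d_j/3\rceil$. If $k>T$, this subspace is zero. Otherwise $\|\mathbb EW_j\|\le m_k$. Indeed, $k=1$ for $j=0$, and $V_j$ contains the leading $k$ eigenvectors of $M$ for $j\ge1$.

For large $N$, the logarithm of the dimension of the subspace is at most $\log k+(J+1)\delta\log N$. By Proposition B.1 and (1), with probability at least $1-N^{-\delta}$,
$$\|W_j\|\le\Phi\big(m_k,\log k+(J+2)\delta\log N\big)\le\Phi_*+\frac{\kappa}{J}\log N. \tag{6}$$
Here $\kappa$ does not depend on $J$.

*Step 4: gluing the windows.* Let $x$ be a unit vector, and put $x_j=(\Pi_j-\Pi_{j-1})x$ for $1\le j\le j_*$. Choose a residue modulo $J$, and cut $\{1,\dots,j_*\}$ after every index with this residue. Each resulting run has at most $J$ elements. Hence the sum of $x_j^\top Wx_{j'}$ over pairs $(j,j')$ in a common run is at most $\max_j\|W_j\|$. Averaging over the $J$ residues gives
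$$\sum_{j,j'}\Big(1-\frac{|j-j'|}J\Big)_+x_j^\top Wx_{j'}\le\max_j\|W_j\| .$$
Compare the left side with $x^\top Wx$. The terms with $|j-j'|=1$ differ in total by at most $(2/J)\|W\|$, because $\sum_j\|x_j\|\|x_{j+1}\|\le1$. If $j'\ge j+2$, then $|x_{j'}^\top Wx_j|\le\|\Pi_{j+1}^\perp W\Pi_j\|$. Thus
$$\lambda_1(W)\le\max_j\|W_j\|+\frac2J\|W\|+j_*^2\max_j\|\Pi_{j+1}^\perp W\Pi_j\|.$$
By (5) and (6), the right side is at most $\Phi_*+(\kappa/J)\log N$ w.h.p., with $\kappa$ independent of $J$. Since $J$ is arbitrary, part 1 follows. ∎

*Proof of Theorem 2.3(2).* Let $e_k$ be orthonormal eigenvectors of $M$. Since $\operatorname{tr}M\le N$, we may set $y_i=e_k$ with probability $m_k/N$, and $y_i=0$ otherwise. The eigenvalues of $W$ are then the numbers of times that the $e_k$ are drawn. Apply Lemma B.4(1) to the first $k$ cells, where $k$ attains the maximum in (2). Part 1 gives the matching upper bound. ∎

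### A.2 Proof of Theorem 2.4

From now on, put
$$\Delta=\operatorname{diag}(\rho+uv_i),\qquad y_i=\sqrt{\frac{u}{T(\rho+uv_i)}}\,P\psi_i,\qquad W=\sum_iy_iy_i^\top . \tag{7}$$
For a balanced noise, $\lambda_k(W)=(1+o_{\mathbb P}(1))\,u\,s_k(\Psi P)^2/T$ uniformly in $k$.

**Lemma A.2.** *Assume A1, and suppose that $\Delta$ is invertible w.h.p.*

1. *Uniformly in $k$, $\lambda_k(C)\ge(1-o_{\mathbb P}(1))\lambda_{k+r}(W)$. Also $\lambda_{r+1}(C)\le(1+o_{\mathbb P}(1))\lambda_1(W)$.*
2. *If $\lambda_1(W)=O_{\mathbb P}(\log N)$ and $r\ge1$, then $\lambda_r(C)/\log N\to\infty$ in probability.*
3. *If $\lambda_1(W)=O_{\mathbb P}(\log N)$ and the noise is balanced, then $\lambda_{r+1}(C)=u\|\Psi P\|^2/T+o_{\mathbb P}(\log N)$.*
4. *Suppose that, for some $\alpha>1$, $\delta_0>0$ and $\kappa$, w.h.p. $\lambda_k(W)\ge\alpha\log(N/k)-\kappa$ for all $k\le\delta_0N$. Then the rule breaks down.*

*Proof.* We first show that $\|D\Delta^{-1}-I\|\to0$ in probability. Let $\ell_i$ be the $i$th row of $L$. Then
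$$D_{ii}=\ell_i\frac{FPF^\top}T\ell_i^\top+\frac{2\sqrt u}T\ell_iFP\psi_i+uv_i .$$
By the law of large numbers, $FPF^\top/T\to I_K$. So the first term is $\rho(1+o_{\mathbb P}(1))$ uniformly in $i$.

Let $\hat\psi_i=P\psi_i/\|P\psi_i\|$, with $0/0=0$, and put $\omega=\max_i\|F\hat\psi_i\|/\sqrt T$. The second term has modulus at most $2\omega\sqrt{\rho uv_i}\le\omega(\rho+uv_i)$. Write $F=F'+F''$, where the entries of $F'$ are i.i.d., centered and bounded, and those of $F''$ have second moment at most $\varepsilon$. Hoeffding's inequality, conditionally on $\Psi$, gives $\max_i\|F'\hat\psi_i\|=O_{\mathbb P}(\sqrt{\log N})$. Moreover $\|F''\|_F^2\le2K\varepsilon T$ w.h.p. As $\varepsilon$ is arbitrary, $\omega\to0$ in probability, and the claim follows.

Put $A=LFP/\sqrt T$ and $Y=\sqrt{u/T}\,\Psi P$, so that $W=Y^\top\Delta^{-1}Y$. Multiplication by the square matrix $D^{-1/2}\Delta^{1/2}$ changes every singular value by a factor between its extreme diagonal entries. Thus, as in Akama and Tian (2024),
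$$\lambda_k(C)=(1+o_{\mathbb P}(1))\,s_k\big(\Delta^{-1/2}(A+Y)\big)^2\quad\text{uniformly in }k. \tag{8}$$
Part 1 follows from Weyl's inequality, since $\operatorname{rank}A\le r$.

For part 2, let $\Pi_L$ be the projection onto the column space of $L$. For a unit vector $x$ in this space,
$$1\le\|\Delta^{1/2}x\|^2\|\Delta^{-1/2}x\|^2\le\operatorname{tr}(\Pi_L\Delta)\,\|\Delta^{-1/2}x\|^2 .$$
Hence $s_r(\Delta^{-1/2}A)^2\ge s_r(A)^2/\operatorname{tr}(\Pi_L\Delta)$. Here $s_r(A)=(1+o_{\mathbb P}(1))s_r(L)$, and $\mathbb E\operatorname{tr}(\Pi_L\Delta)\le r$ because $\mathbb Ev_i\le1$. Now use A1, Weyl's inequality and (8).

For part 3, let $\Pi_F$ be the projection onto the row space of $FP$. The rows of $\Psi$ are independent and centered, so $\mathbb E\|\Pi_LY\|_F^2\le r$. Further,
$$\|Y\Pi_F\|^2\le\frac{\|YF^\top\|_F^2}{\lambda_K(FPF^\top)},\qquad \mathbb E\|YF^\top\|_F^2\le KN .$$
Therefore $Y_0=(I-\Pi_L)Y(I-\Pi_F)$ satisfies $\|Y-Y_0\|=O_{\mathbb P}(1)$. The nonzero singular values of $A+Y_0$ are those of $A$ together with those of $Y_0$. By A1, $s_{r+1}(A+Y_0)=\|Y_0\|$ w.h.p. Hence $s_{r+1}(A+Y)=\|Y\|+O_{\mathbb P}(1)$. Since $\|\Delta-I\|\to0$ in probability, (8) gives part 3.

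For part 4, fix $\alpha'\in(1,\alpha)$. By part 1, w.h.p. $\lambda_k(C)\ge\alpha'\log(N/k)-\kappa$ for all $k\le\delta_0N-r$. If $\delta$ is small enough, this exceeds $1+\log(N/k)\ge b_k$ for all $k\le2\delta N$. ∎

Since $b_k=\log N+O(1)$ for fixed $k$, parts 1 and 2 give the following criterion:
$$\text{if }\lambda_1(W)\le(1-\varepsilon)\log N\text{ w.h.p. for some }\varepsilon>0,\text{ then the rule is consistent.} \tag{9}$$

*Proof of Theorem 2.4(1).* Apply Theorem 2.3 to the vectors $P\psi_i\mathbf 1\{v_i\le1+\varepsilon\}/\sqrt{(1+\varepsilon)T}$. Their matrix $M$ is at most $(N/T)P\Theta P$ in the semidefinite order. W.h.p. no vector is truncated. Hence
$$\|\Psi P\|^2/T\le(1+\varepsilon)(\Phi_*+\varepsilon\log N)\quad\text{w.h.p.}$$
As $\Phi_*=O(\log N)$ and $\varepsilon$ is arbitrary, Lemma A.2(3) and (9) complete the proof. ∎

*Proof of Theorem 2.4(2).* Let $\theta_k$ and $e_k$ be the eigenvalues and orthonormal eigenvectors of $P\Theta P$, and put $\tau=\sum_k\theta_k$. Then $T-\|\Theta\|\le\tau\le T$. Let $\xi_1,\dots,\xi_N$ be i.i.d., taking each of the values $\pm\sqrt\tau e_k$ with probability $\theta_k/(2\tau)$. They are centered with covariance $P\Theta P$. If $P=I$, set $\psi_i=\xi_i$.

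For the other choice of $P$, take $\zeta\sim\mathcal N(0,\Theta)$. Write $\zeta=\Gamma P\zeta+\zeta'$, with $\Gamma$ deterministic and $\zeta'$ independent of $P\zeta$. Then $P\zeta'=P\zeta-P\Gamma P\zeta$ is both independent of $P\zeta$ and a function of it. Being centered, it vanishes. So $P\Gamma$ is the identity on the range of $P\Theta P$. Set $\psi_i=\Gamma\xi_i+\zeta_i'$, where the $\zeta_i'$ are copies of $\zeta'$, independent of each other and of the $\xi_i$.

In both cases, $\psi_i$ has covariance $\Theta$ and $P\psi_i=\xi_i$. Thus $v_i=\tau/T\to1$, and the noise is balanced. If $n_k$ counts the indices $i$ with $\xi_i=\pm\sqrt\tau e_k$, then
$$\frac1TP\Psi^\top\Psi P=\frac\tau T\sum_kn_ke_ke_k^\top,\qquad \mathbb En_k=\frac{N\theta_k}\tau\ge m_k. \tag{10}$$
By Lemma B.4(1), $\max_kn_k\ge\Phi_*-\varepsilon\log N$ w.h.p. Part 1 and Lemma A.2(3) now give the location of $\lambda_{r+1}(C)$. Finally, $\lambda_{r+1}(C)>b_1$ implies $\operatorname{BS}(C)>r$. ∎

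### A.3 Proof of Theorems 2.5 and 2.6

**Lemma A.3.** *Let $\Theta=[\gamma(s-t)]$ for an autocovariance function $\gamma$, and let $\varepsilon>0$. If $\limsup h|\gamma(h)|\le a$, there is $\kappa$ such that, for all $1\le k\le T$,*
$$\lambda_k(P\Theta P)\le\lambda_k(\Theta)\le(2a+\varepsilon)\log(T/k)+\kappa .$$
*If $h\gamma(h)\to a$, then also $\lambda_k(P\Theta P)\ge(2a-\varepsilon)\log(T/k)-\kappa$.*

*Proof.* By interlacing, $\lambda_{k+1}(\Theta)\le\lambda_k(P\Theta P)\le\lambda_k(\Theta)$, where $\lambda_{T+1}=0$. So it suffices to treat $\Theta$.

For the upper bound, put $n=\lceil T/k\rceil$. The part of $\Theta$ with $|s-t|\le n$ has norm at most $\sum_{|h|\le n}|\gamma(h)|\le(2a+\varepsilon)\log n+\kappa$. The remaining part has squared Frobenius norm at most $\kappa T/n\le\kappa k$, so its $k$th singular value is bounded. Weyl's inequality gives the upper bound.

For the lower bound we may assume $k\le T/2$. Put $n=\lfloor T/(2k)\rfloor$. Compress $\Theta$ to the normalized indicator vectors of $2k$ consecutive blocks of length $n$. Each diagonal entry of the compression equals
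$$\sum_{|h|<n}(1-|h|/n)\gamma(h)\ge(2a-\varepsilon)\log n-\kappa .$$
An entry at distance $j\ge1$ from the diagonal has modulus at most $\kappa/j$. For $j\ge2$, this holds because all lags involved exceed $(j-1)n$. For $j=1$, it holds because each lag $h<2n$ occurs at most $h$ times.

The off-diagonal part therefore has squared Frobenius norm at most $\kappa k$. Its order is $2k$, so its $k$th largest eigenvalue is at least $-\sqrt\kappa$. Interlacing completes the proof. ∎

**Lemma A.4.** *Let the noise be linear with $\gamma(h)=O(1/h)$, and let $\varepsilon>0$. Then:*

1. *the noise is balanced;*
2. *$\|\Psi\|^2/T\le(N/T)\|\Theta\|+\varepsilon\log N$ w.h.p.;*
3. *for some $\delta>0$, w.h.p. $s_k(\Psi P)^2\ge(1-\varepsilon)N\lambda_k(P\Theta P)$ for all $k\le\delta N$.*

*Proof.* We have $\|\Theta\|=O(\log T)$ and $\|\Theta\|_F^2=O(T)$. We claim that, for every sequence of deterministic orthogonal projections $\Pi$,
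$$\max_i\big|\|\Pi\psi_i\|^2-\operatorname{tr}(\Pi\Theta)\big|=o_{\mathbb P}(T). \tag{11}$$
The variable $\|\Pi\psi_i\|^2$ is a quadratic form in the innovations, and its matrix has Frobenius norm at most $\|\Theta\|_F$. For $\eta\in(0,1)$, split each innovation into centered parts $z'+z''$, with $z'$ bounded and $\mathbb E(z'')^4\le\eta^4$. Split $\psi_i=\psi_i'+\psi_i''$ accordingly.

By Proposition B.3(1) with $p=2$ and a union bound,
$$\mathbb P\big(\max_i\|\psi_i''\|^2>2\eta T\big)\le\kappa\eta^2,$$
where $\kappa$ does not depend on $\eta$. With $p=4$, the same argument gives $\|\Pi\psi_i'\|^2=\operatorname{Var}(z')\operatorname{tr}(\Pi\Theta)+o_{\mathbb P}(T)$ uniformly in $i$. Letting $\eta\to0$ proves (11). The choice $\Pi=P$ gives part 1.

For part 2, let $\Pi$ project onto the leading $\lfloor T/\log T\rfloor$ eigenvectors of $\Theta$. From $\|\Theta\|_F^2=O(T)$ we get $\operatorname{tr}(\Pi\Theta)=o(T)$ and $\|(I-\Pi)\Theta\|=O(\sqrt{\log T})$. By (11), w.h.p. $\|\Pi\psi_i\|^2\le\eta T$ and $\|(I-\Pi)\psi_i\|^2\le2T$ for all $i$. Truncate the two families of vectors at these levels and apply Proposition B.1. With $m=(N/T)\|\Theta\|$, we obtain w.h.p.
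$$\|\Psi\Pi\|^2/T\le\eta\,\Phi(m/\eta,2\log T)\le m+\kappa\sqrt\eta\log N,$$
$$\|\Psi(I-\Pi)\|^2/T\le2\,\Phi(\kappa\sqrt{\log T},2\log T)=o(\log N).$$
As $\eta$ is arbitrary, part 2 follows.

For part 3, note that every linear functional $Z$ of $\psi_i$ satisfies $\mathbb EZ^4\le\max(3,\mathbb Ez_0^4)(\mathbb EZ^2)^2$. Let $V$ be spanned by the leading $\lfloor\delta N\rfloor$ eigenvectors of $P\Theta P$. For small $\delta$, Proposition B.3(2) gives w.h.p.
$$\|\Psi Px\|^2\ge(1-\varepsilon)N\,x^\top P\Theta Px\qquad\text{for all }x\in V.$$
The min-max principle completes the proof. ∎

*Proof of Theorem 2.5.* Let $0<\beta_-<\beta<\beta_+$. By Lemma A.3, for large $N$ and all $k\le T$,
$$\beta_-\log(T/k)-\kappa\le m_k\le\beta_+\log(T/k)+\kappa. \tag{12}$$
The consistency proofs use only the upper bound of Lemma A.3, which justifies the last sentence of the theorem.

*Part 1.* If $\beta u<1$, choose $\beta_+$ with $\beta_+u<1$. Lemmas A.3 and A.4(1, 2) give $\lambda_1(W)\le\beta_+u\log N$ w.h.p., and (9) applies. If $\beta u>1$, then Lemma A.4(1, 3) and (12) verify the hypothesis of Lemma A.2(4) for any $\alpha\in(1,\beta u)$.

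*Part 2.* If $\beta(e^u-1)<1$, choose $s>u$ and $\beta_+$ with $\beta_+(e^s-1)\le1$. By (12), for every $k$,
$$\Phi(m_k,\log k)\le\frac{\log k+\log(T/k)}s+\kappa=\frac{\log T}s+\kappa .$$
So Theorem 2.4(1) applies.

If $\beta(e^u-1)>1$, choose $\beta_-$ with $\log(1+1/\beta_-)<u$. By (12), there is $\delta_1\in(0,1)$ such that $m_j\ge\beta_-\log(n/j)$ for all $j\le n=\lfloor\delta_1T\rfloor$. For the noise of Theorem 2.4(2), formula (10) and Lemma B.4(2) verify the hypothesis of Lemma A.2(4) for any $\alpha$ with
$$1<\alpha<\frac{u}{\log(1+1/\beta_-)} .$$

*Part 3.* Suppose $\beta u<\rho$. Choose $s\in(1,2]$ and $\beta_+$ with $\vartheta=s\beta_+u/\rho<1$. Put $w_i=\|y_i\|^2$ for the vectors in (7). Then $1-w_i=\rho/(\rho+uv_i)$, so
$$y_iy_i^\top=\frac u\rho(1-w_i)\frac{P\psi_i\psi_i^\top P}T .$$
Since $s^n\le(n+1)!$, a comparison of power series gives $(e^{sw}-1)/w\le s/(1-w)$ for $0<w<1$. Consequently,
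$$e^{sy_iy_i^\top}-I\preceq\frac{su}\rho\,\frac{P\psi_i\psi_i^\top P}T .$$
By Proposition B.1 and (12),
$$\mathbb Ee^{s\lambda_1(W)}\le\sum_ke^{sum_k/\rho}\le\kappa\sum_k(T/k)^\vartheta=O(T).$$
As $s>1$, Markov's inequality and (9) give consistency.

Now suppose $\beta u>\rho$. For a fixed integer $n$, put
$$\gamma_1(h)=\frac1{n^2}\sum_{j,j'=1}^n\gamma(h+j-j'),\qquad \gamma_2=\gamma-\gamma_1 .$$
As $\gamma$ is square summable, it has a spectral density. The density of $\gamma_1$ is that of $\gamma$ multiplied by $|n^{-1}\sum_{j=1}^ne^{\mathrm ij\omega}|^2\le1$. So both $\gamma_1$ and $\gamma_2$ are autocovariance functions. We have $h\gamma_1(h)\to a$ and $0<\gamma_1(0)=O(n^{-1}\log n)$. Choose $n$ so large that $\gamma_1(0)<1$ and
$$\alpha_0:=\frac{\beta u}{\rho+2u\gamma_1(0)}>1 .$$

Let each row independently be a stationary Gaussian process with autocovariance $2\gamma_1$ or $2\gamma_2$, with probability $1/2$ each. This mixture has autocorrelation $\gamma$. For large $T$, all $v_i$ are almost surely positive.

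W.h.p. there are at least $N'=\lfloor N/2-N^{2/3}\rfloor$ rows of the first type. Condition on the types and keep $N'$ of these rows; this can only decrease $W$. A Gaussian process with a spectral density is a two-sided moving average. After scaling, Lemmas A.3 and A.4 therefore apply to these rows, with $c/2$ in place of $c$.

They show that $v_i\to2\gamma_1(0)$ in probability, uniformly over the kept rows. They also show that, for some $\delta_0>0$, the submatrix $\Psi_1$ of these rows satisfies w.h.p.
$$s_k(\Psi_1P)^2/T\ge\beta_-\log(N/k)-\kappa\qquad(k\le\delta_0N).$$
Here we used $2\cdot(2a)\cdot(c/2)=\beta$. By (7), Lemma A.2(4) applies with any $\alpha\in(1,\alpha_0)$. ∎

*Proof of Theorem 2.6.* Under (3), $\Phi_*\le\Phi(m_1,\log T)\le(\Phi(\beta,1)+o(1))\log N$. The first assertion follows from Theorem 2.4(1).

For the converse, let $d$ be the largest number of the form $2^j-1$ not exceeding $N^\nu$. A maximal-length shift register sequence (Golomb, 1967) gives a $\pm1$ sequence $(g_t)$ of period $d$ with
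$$\Big|\sum_{t=1}^dg_t\Big|=1,\qquad \sum_{t=1}^dg_tg_{t+h}=-1\quad(d\nmid h).$$
With probability $\pi=\beta d\log N/N$, let a row be a uniformly random shift of $g$, multiplied by a random sign. Otherwise let it consist of independent random signs. This sequence is centered and strictly stationary.

The sample mean of a periodic row has modulus at most $1/d+d/T$. The sample means of the other rows tend uniformly to zero in probability, by Hoeffding's inequality. Hence the noise is balanced.

Let $E$ be the matrix with entries $\mathbf 1\{s\equiv t\bmod d\}$. It has rank $d$ and norm $\lceil T/d\rceil$, and
$$\Theta\preceq I+\pi(1+1/d)E .$$
Thus (3) holds, and $m_k\le N/T$ for $k>d$. It follows that $\Phi_*\le(\Phi(\beta,\nu)+o(1))\log N$.

On the other hand, each of the $d$ shifts is used by $\beta\log N$ rows on average. By Lemma B.4(1), w.h.p. at least $(\Phi(\beta,\nu)-\varepsilon)\log N$ rows coincide up to sign. Any $n$ such rows give $\|\Psi P\|^2/T\ge n\min_iv_i$. Theorem 2.4(1) and Lemma A.2(3) now give the stated limit. For the last assertion, take $\nu$ close to one. ∎

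## Appendix B Some useful lemmas

**Proposition B.1** (Tropp, 2012, Lemmas 3.4 and 5.8). *Let $y_i$ be independent random vectors in a $d$-dimensional Euclidean space with $\|y_i\|\le1$, and let $W=\sum_iy_iy_i^\top$. For $s>0$,*
$$\mathbb E\operatorname{tr}e^{sW}\le\operatorname{tr}\exp\Big(\sum_i\mathbb E\big[e^{sy_iy_i^\top}-I\big]\Big)\le\operatorname{tr}\exp\big((e^s-1)\mathbb EW\big).$$
*If $\|\mathbb EW\|\le m$, Jensen's and Markov's inequalities therefore give, for $x\ge0$,*
$$\mathbb E\|W\|\le\Phi(m,\log d),\qquad \mathbb P\big(\|W\|>\Phi(m,\log d+x)\big)\le e^{-x}.$$

**Proposition B.2.** *Let $\epsilon_i,\epsilon_i'$ be independent random signs, and let $Z_i,Z_{ij}$ be deterministic $d_1\times d_2$ matrices.*

1. (Tropp, 2015, Theorem 4.1.1) *Put $Z=\sum_i\epsilon_iZ_i$ and $\sigma^2=\max(\|\sum_iZ_iZ_i^\top\|,\|\sum_iZ_i^\top Z_i\|)$. Then*
$$\mathbb E\|Z\|\le\sigma\sqrt{2\log(d_1+d_2)},\qquad \mathbb P(\|Z\|\ge t)\le(d_1+d_2)e^{-t^2/(2\sigma^2)}.$$
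2. (Foucart and Rauhut, 2013, Theorem 8.11) *If $Z_{ii}=0$ for all $i$, then*
$$\mathbb E\Big\|\sum_{i,j}\epsilon_i\epsilon_jZ_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}\epsilon_i\epsilon_j'Z_{ij}\Big\|.$$

**Proposition B.3.**

1. (Bai and Silverstein, 2010, Lemma B.26) *Let $z$ have i.i.d. centered coordinates, let $H$ be deterministic, and let $p\ge2$. Then*
$$\mathbb E|z^\top Hz-\mathbb Ez^\top Hz|^p\le\kappa_p\,\mathbb E|z_1|^{2p}\,\|H\|_F^p .$$
*By Fatou's lemma, this extends to infinite sequences $z$ and operators $H$ of finite rank on $\ell^2$.*
2. (Oliveira, 2016, Theorem 1.1) *Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d. with finite fourth moments and $\mathbb E\langle x_1,v\rangle^4\le B^2(\mathbb E\langle x_1,v\rangle^2)^2$ for all $v$. There is an absolute constant $\kappa$ such that, with probability at least $1-2e^{-d}$,*
$$\frac1n\sum_i\langle x_i,v\rangle^2\ge\big(1-\kappa B\sqrt{d/n}\big)\,\mathbb E\langle x_1,v\rangle^2\qquad\text{for all }v .$$

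The last lemma is proved by the standard Poissonization argument for occupancy problems.

**Lemma B.4.** *Throw $N$ balls independently into finitely many cells, with a common distribution that may depend on $N$.*

1. *Suppose that $k\le T$ cells each have expected count at least $m=O(\log N)$. For every $\varepsilon>0$, w.h.p. one of these counts is at least $\Phi(m,\log k)-\varepsilon\log N$.*
2. *Let $\beta>0$ and let $n/N$ tend to a positive finite limit. Suppose that cell $j\le n$ has expected count at least $\beta\log(n/j)$. For every $0<\alpha<1/\log(1+1/\beta)$ there is $\kappa$ such that, w.h.p., for all $k\le n$ the $k$th largest of these counts is at least $\alpha\log(N/k)-\kappa$.*

*Proof.* Fix a small $\eta>0$. A Poisson number of balls with mean $(1-\eta)N$ is at most $N$ w.h.p. So w.h.p. the counts dominate independent Poisson variables whose means are $1-\eta$ times the stated lower bounds. We have $\Phi((1-\eta)m,\ell)\ge(1-\eta)\Phi(m,\ell)$, and the inequality on $\alpha$ is strict. It therefore suffices to treat independent Poisson variables whose means are the stated lower bounds.

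For part 1, put $t=\lfloor\Phi(m,\log k)-\varepsilon\log N\rfloor$. If $t\le m$, Chebyshev's inequality shows that a single variable is at least $t-\varepsilon\log N$ w.h.p. This suffices, as $\varepsilon$ is arbitrary.

If $t>m$, then $m>0$, and convexity of $I_m$ gives
$$I_m(t)\le\log k-I_m(m+\varepsilon\log N)\le\log k-\delta\log N$$
for some fixed $\delta>0$. By Stirling's bound, each variable equals $t$ with probability at least
$$\frac{e^{-I_m(t)}}{e\sqrt t}\ge\frac{N^\delta}{ke\sqrt t}.$$
Since $t=O(\log N)$, w.h.p. one of the $k$ variables equals $t$.

For part 2, put $q=\beta/(1+\beta)$. For an integer $t\ge0$, let $Z_t$ be the number of variables that are at least $t$. A Poisson variable whose mean is exponentially distributed is geometric, so
$$\int_0^1\mathbb P\big(\operatorname{Poisson}(\beta\log(1/x))\ge t\big)\,dx=q^t .$$
The integrand is nonincreasing, whence $\mathbb EZ_t\ge nq^t-1$. Also $\operatorname{Var}Z_t\le\mathbb EZ_t$. If $nq^t\ge\log N$ and $N$ is large, Chebyshev's inequality gives
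$$\mathbb P(Z_t<nq^t/4)\le\frac8{nq^t}.$$
The sum of these bounds over all such $t$ is $O(1/\log N)$. Hence w.h.p., for all $k\le n$, the $k$th largest variable is at least
$$\frac{\log\big(n/\max(4k,\log N)\big)}{\log(1/q)}-1 .$$
As $\alpha<1/\log(1/q)$, this is at least $\alpha\log(N/k)-\kappa$ for large $N$. ∎
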